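# Redundancy of Dictionaries with Incoherent Partitions and Application to M-Term Pursuit

Claude

*Autonomous unpublished manuscript*

***Abstract*—The error bound of the M-Term Pursuit (MTP) rewards two features of a dictionary: a large restricted minimum $\beta$, and a partition into many sub-dictionaries that are incoherent with each other. This paper asks how far the two are compatible. For a dictionary of any size in $\mathbb R^d$ or $\mathbb C^d$, partitioned into $L$ parts with cross-coherence at most $\mu<1$, we prove that $\beta^2\le\mu+\max\{(1-\mu)/L,\mu^2\}$. When $L\le d$ and $L\mu^2\le1-\mu$, the largest possible value of $\beta^2$ is exactly $\mu+(1-\mu)/L$. For a sequence of coherences tending to zero, this formula fails once $L\mu^2\ge4(1-\mu)$. For real dictionaries of at most $N$ atoms, with $2\le L\le d\le N$ and parts of unrestricted sizes, we determine the largest $\beta$ up to absolute constant factors. Consequences for the comparison between MTP and Matching Pursuit are also given.**

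***Index Terms*—Sparse approximation, M-Term Pursuit, dictionary partition, coherence, redundancy, sphere covering.**

## I. Introduction

This paper deals with the geometry of the dictionaries used in greedy sparse approximation. The guaranteed progress of one step of Matching Pursuit (MP) is governed by the *restricted minimum* $\beta$ [1]. It is the largest number such that every unit signal has correlation at least $\beta$ with some atom. It measures redundancy, and adding atoms brings it as close to one as desired.

The M-Term Pursuit of Rahmoune, Vandergheynst and Frossard [2] accelerates MP by taking up to one atom from each of $L$ sub-dictionaries at every iteration. Its analysis rests on an *incoherent partition*: atoms of the same sub-dictionary may be arbitrarily correlated, while atoms of different ones have correlation at most $\mu$. The resulting bounds are evaluated in [2] with redundancy and coherence chosen independently. However, an incoherent partition leaves gaps between its parts, and a signal can lie in these gaps. How redundant can a dictionary with an incoherent partition be?

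We show that, whatever the dimension and the number of atoms,

$$\beta^2\le\mu+\max\Big\{\frac{1-\mu}{L},\ \mu^2\Big\}.\tag{1}$$

For $L\le d$ we construct dictionaries with $\beta^2\ge\mu+(1-\mu)/L$. Under this dimension condition, the optimal $\beta^2$ is therefore known exactly when $L\mu^2\le1-\mu$, and to within $\mu^2$ otherwise. The exact range reaches $\mu\approx L^{-1/2}$, far beyond the range $\mu<1/(L-1)$ in which Gram matrices are diagonally dominant. It cannot in general be enlarged by a factor of four in $L$. We then restrict the number of atoms to $N$. In $\mathbb R^d$, for $2\le L\le d\le N$, the optimal $\beta^2$ is within absolute constant factors of

$$\Theta=\min\Big\{\frac{\ln(eN/d)}{d},\ \ \frac1L+\min\big\{\mu,\ \mu^2\ln(eN/L)\big\}\Big\}.\tag{2}$$

To our knowledge, this extremal problem has not been studied. The closest result is Lemma 1 of [2], which gives $\beta^2\le\mu+(1-\mu)/L$ *provided* that some signal is equally correlated with all $L$ sub-dictionaries. Like the Johnson bound of coding theory [3], it limits the number of sub-dictionaries that are close to one signal. Our result limits their total number, and needs no such proviso. Incoherent blocks also appear in recovery conditions for MP [4] and in parallel coordinate descent [5], where their incoherence is an assumption. Temlyakov [6] obtains coverings from maximal dictionaries in which all pairs of atoms are incoherent. Mulayoff and Michaeli [7] use orthogonal sums of coverings, which is the case $\mu=0$. Without a partition, the optimal order $\min\{1,\ln(eN/d)/d\}$ of $\beta^2$ is classical [8]–[10].

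Our proof of (1) studies the shortest vector with prescribed lower bounds on its correlations, a problem related to Bang's plank theorem [11]. The upper bound in (2) adapts Gluskin's Gaussian argument [10]. The lower bound draws on random polytopes [12] and on the use of $\varepsilon$-nets to approximate convex bodies [13].

Section II fixes the notation and recalls two tools. Section III proves (1) and studies its sharpness. Section IV treats dictionaries of bounded size, and Section V applies the results to MTP.

## II. Preliminaries

### A. Dictionaries and Partitions

Signals belong to $\mathbb F^d$, where $\mathbb F$ is $\mathbb R$ or $\mathbb C$, with standard basis $e_1,\dots,e_d$. A dictionary $\mathcal D$ is a set of unit vectors, possibly infinite.

*Definition 1 (Incoherent partition):* Let $L\ge2$ and $0\le\mu<1$. A partition of $\mathcal D$ into nonempty sub-dictionaries $\mathcal D_1,\dots,\mathcal D_L$ is *$\mu$-incoherent* if $|\langle g,g'\rangle|\le\mu$ whenever $g$ and $g'$ lie in different sub-dictionaries. Its *cumulative cross-coherence* is

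$$\nu=\sup_{g_1\in\mathcal D_1,\dots,g_L\in\mathcal D_L}\ \max_i\sum_{k\ne i}|\langle g_i,g_k\rangle|\ \le\ (L-1)\mu .$$

Taking closures changes none of the quantities studied here, so we assume that each $\mathcal D_i$ is compact. We write

$$\rho_i(x)=\max_{g\in\mathcal D_i}|\langle x,g\rangle|,\qquad \rho(x)=\max_i\rho_i(x),\qquad \beta=\min_{\|x\|=1}\rho(x).$$

An atom of $\mathcal D_i$ that attains $\rho_i(x)$ is a *best atom* of $\mathcal D_i$ for $x$. We always multiply it by a scalar of modulus one so that $\langle x,g\rangle=\rho_i(x)$. This does not affect coherences or spans.

Given a threshold $\gamma\in[0,1]$ and a residual $x$, an MTP iteration takes a best atom from each $\mathcal D_i$ with $\rho_i(x)\ge\gamma\rho(x)$. It then subtracts from $x$ its orthogonal projection onto the span of these atoms. An MP iteration does the same with a single atom attaining $\rho(x)$.

*Definition 2 (Optimal redundancy):* $B(L,\mu,d)$ is the supremum of $\beta$ over the dictionaries of $\mathbb F^d$ that have a $\mu$-incoherent partition into $L$ parts. $B_N(L,\mu,d)$ is the same supremum over dictionaries of at most $N$ atoms.

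### B. Two Classical Tools

The following facts are needed only in Section IV.

*Property 1 (Long vectors in slabs, after [10]):* Let $v_1,\dots,v_n$ have norm at most one in a real Euclidean space of dimension $m\ge1$. Let $t_k\ge2$ satisfy $\sum_ke^{-t_k^2/2}\le m/8$. Then some $z$ satisfies $\|z\|^2>m/4$ and $|\langle z,v_k\rangle|\le t_k$ for all $k$.

*Proof:* Let $z$ be a standard Gaussian vector. By Šidák's inequality [14], the probability that it lies in all the slabs is at least the product of the individual probabilities. This product is at least $\prod_k(1-e^{-t_k^2/2})\ge e^{-m/4}$. Chernoff's bound gives
$$\Pr(\|z\|^2\le m/4)\le(e^{3/4}/4)^{m/2}<e^{-m/4}.\qquad∎$$

*Property 2 ($\varepsilon$-nets [15], [16]):* There is an absolute constant $C$ with the following property. For every Borel probability measure on a compact set $K\subset\mathbb R^m$ and every $0<\varepsilon\le1/2$, some set of at most $Cm\varepsilon^{-1}\ln(1/\varepsilon)$ points of $K$ meets all closed half-spaces of measure at least $\varepsilon$.

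## III. The Redundancy of a Partitioned Dictionary

To bound $\beta$ from above, we need a long signal with small correlations. A sum of $k$ atoms from different parts, with suitable signs, gives $\beta^2\le(1+(k-1)\mu)^2/k$. This estimate is never below $4\mu(1-\mu)$, so it can lose a factor close to four. We let a variational problem choose the atoms and the coefficients instead.

### A. Shortest Signals with Prescribed Correlations

For $t\in[0,1]^L$, define

$$s(t)=\min\{\|x\|^2:\ \rho_i(x)\ge t_i\text{ for }i=1,\dots,L\}.\tag{3}$$

The constraints bound the correlations from below. The next lemma shows that minimality also bounds them from above.

*Lemma 1 (The structure of a minimizer):* The minimum in (3) is attained, and $s$ is continuous. Let $x$ be a minimizer, and let $g_i$ be any best atom of $\mathcal D_i$ for $x$. There are $c_i\ge0$, with $c_i=0$ unless $\rho_i(x)=t_i>0$, such that

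$$x=\sum_ic_ig_i,\qquad s(t)=\sum_ic_it_i.\tag{4}$$

If $\ell=\sum_ic_i$ satisfies $\mu\ell\le1$, then $\rho(x)\le1$.

*Proof:* Fix one atom in each part. The vectors orthogonal to none of them form a dense set $U$ on which every $\rho_i$ is positive. A large multiple of such a vector is feasible for all $t$. Hence minimizers exist and are uniformly bounded.

Let $t^{(n)}\to t$. Any limit point of minimizers for $t^{(n)}$ is feasible for $t$, so $\liminf s(t^{(n)})\ge s(t)$. Conversely, dilate a minimizer for $t$ slightly, and then move it slightly into $U$. The new vector satisfies all the constraints strictly, so it is feasible for $t^{(n)}$ when $n$ is large. Thus $\limsup s(t^{(n)})\le s(t)$.

Now consider the polyhedron
$$\{y:\ \operatorname{Re}\langle y,g_i\rangle\ge t_i\text{ for all }i\text{ with }t_i>0\}.$$
It contains $x$ and lies in the feasible set of (3). Therefore $x$ is its point of least norm. The Karush–Kuhn–Tucker conditions for these linear constraints give the coefficients $c_i$ and the expansion of $x$. Taking the inner product with $x$ gives the formula for $s(t)$.

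Finally, if $c_j>0$, then $\rho_j(x)=t_j\le1$. If $c_j=0$, then the expansion uses only atoms outside $\mathcal D_j$, so $\rho_j(x)\le\mu\ell$. ∎

### B. Upper Bound

*Theorem 1 (The redundancy bound):* Consider a $\mu$-incoherent partition into $L$ parts. Suppose that $\beta^2>\mu+\mu^2$ or that $\nu\le1/2$. Then there is a signal $f$ such that $\rho_i(f)=1$ for every $i$, such that $f$ lies in the span of any choice of best atoms $g_1,\dots,g_L$, and such that

$$\beta^2\le\frac1{\|f\|^2}\le\frac{1+\nu}{L}\le\mu+\frac{1-\mu}{L}.\tag{5}$$

In particular, (1) holds for every $\mu$-incoherent partition.

*Proof:* Let $f$ be a minimizer in (3) for $t=\mathbf 1=(1,\dots,1)$. Lemma 1 gives the statement about the span. We first show that $\rho(f)\le1$ under either hypothesis.

*Case $\beta^2>\mu+\mu^2$.* For $t=\mathbf 1$ we have $\ell=s(\mathbf 1)$. By Lemma 1, it suffices to prove that $\mu s(\mathbf 1)\le1$. Assume the contrary. Then $\mu>0$, and $s(\mathbf 1)$ exceeds
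$$s_*=\frac1{\mu(1+\mu)}.$$

Move $t$ from $0$ to $\mathbf 1$ by raising one coordinate at a time. By continuity, we reach a point where $s(t)=s_*$. There, all coordinates are $0$ or $1$, except possibly one, $t_j=\theta\in[0,1]$. Apply Lemma 1 to a minimizer $x$ at this point. Equation (4) gives

$$\ell=s_*+c_j(1-\theta).\tag{6}$$

If $c_j>0$, then $\theta=\langle x,g_j\rangle\ge c_j-\mu(\ell-c_j)$. Hence

$$(1+\mu)c_j\le\theta+\mu\ell,\tag{7}$$

and this also holds when $c_j=0$. Multiplying (6) by $1+\mu$ and using (7), we obtain
$$(1+\mu)\ell\le\frac1\mu+(\theta+\mu\ell)(1-\theta).$$
After rearranging,

$$(1+\mu\theta)\,\ell\le\frac1\mu+\theta(1-\theta)\le\frac{1+\mu\theta}{\mu}.$$

Thus $\mu\ell\le1$, and Lemma 1 gives $\rho(x)\le1$. It follows that $\beta^2\le1/s_*=\mu+\mu^2$, a contradiction.

*Case $\nu\le1/2$.* Expand $f$ as in (4), and let $c_i>0$ be the largest coefficient. Then $1=\langle f,g_i\rangle\ge(1-\nu)c_i$, so $c_i\le2$. If $c_j=0$, then $\rho_j(f)=\langle f,g_j\rangle\le\nu c_i\le1$. If $c_j>0$, then $\rho_j(f)=1$.

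In both cases, feasibility now gives $\rho_i(f)=1$ for all $i$, so $\beta\le1/\|f\|$. The computation behind the Johnson bound gives

$$L^2=\Big\langle f,\sum_ig_i\Big\rangle^2\le\|f\|^2\Big\|\sum_ig_i\Big\|^2\le\|f\|^2L(1+\nu),$$

which proves (5). ∎

The term $\mu^2$ in (1) can be attained. Take three lines at $60^\circ$ in $\mathbb R^2$, with one atom per part. Then $\mu=1/2$ and $\beta^2=3/4=\mu+\mu^2$, whereas $(1+\nu)/L=2/3$.

### C. Extremal Dictionaries

*Theorem 2 (The optimal redundancy):* For $2\le L\le d$ and $0\le\mu<1$,

$$B(L,\mu,d)^2\ge\mu+\frac{1-\mu}{L}.\tag{8}$$

If $L\mu^2\le1-\mu$, then equality holds and the supremum is attained.

*Proof:* Split $\mathbb F^d$ into nonzero orthogonal subspaces $H_1,\dots,H_L$, with projections $P_i$. Put $\alpha=\sqrt{1-\mu}$ and $|w|_*=\max_i\|P_iw\|$. Let $\mathcal D_i$ consist of all vectors $\alpha u+w$ such that

$$u\in H_i,\qquad\|u\|=1,\qquad P_iw=|w|_*\,u,\qquad 2\alpha|w|_*+\|w\|^2=\mu .$$

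Their squared norm is $\alpha^2+2\alpha|w|_*+\|w\|^2=1$. For atoms in different parts, $u\perp u'$, and so

$$|\langle\alpha u+w,\alpha u'+w'\rangle|\le\alpha|w|_*+\alpha|w'|_*+\tfrac12\|w\|^2+\tfrac12\|w'\|^2=\mu .$$

Let $x$ be a unit vector. Choose $i$ with $\|P_ix\|=|x|_*=:m$, so that $m^2\ge1/L$. Let $\lambda\ge0$ solve $\lambda^2+2\alpha m\lambda=\mu$. Then $g=\alpha P_ix/m+\lambda x$ belongs to $\mathcal D_i$, and

$$\langle x,g\rangle^2=(\alpha m+\lambda)^2=\mu+(1-\mu)m^2\ge\mu+\frac{1-\mu}L .$$

Taking $x\in H_i$ shows that each part is nonempty. This proves (8), and the equality follows from (1). ∎

Finite nets of these sub-dictionaries come arbitrarily close to the same $\beta$. Taking $\mu=\nu/(L-1)$ shows that the bound $(1+\nu)/L$ is also optimal for every $\nu\le1/2$ when $L\le d$.

One might expect equality in (8) for all $L$, so that the optimal $\beta^2$ would decrease to $\mu$. This is false.

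*Theorem 3 (The limit of the exact range):* Let $\mu=1/(k+\frac12)$ for an integer $k\ge4$. For all $2\le L\le d$,

$$B(L,\mu,d)^2\ge\frac{\mu}{1-\mu/4}>\mu+\frac{\mu^2}4 .$$

Hence (8) is strict whenever $L\mu^2\ge4(1-\mu)$.

*Proof:* Let $\mathcal D_i=\{e_i\}$ for $i<L$. Let $\mathcal D_L$ contain all unit vectors whose first $L-1$ coordinates have modulus at most $\mu$. This partition is $\mu$-incoherent. Put $S=k+\frac14=\frac1\mu-\frac14$. It suffices to show that $\|x\|^2=S$ implies $\rho(x)\ge1$.

Every $e_i$ is an atom, so we may assume that $|x_i|\le1$ for all $i$. Let $v$ have the phases of $x$ and the moduli $|v_i|=\min\{\mu,|x_i|/\sqrt S\}$. Then $\|v\|\le1$. Increasing the modulus of its last coordinate turns $v$ into an atom of $\mathcal D_L$ without decreasing $\langle x,v\rangle$. Therefore

$$\rho(x)\ge\sum_i\varphi(|x_i|^2),\qquad\varphi(u)=\min\{\mu\sqrt u,\ u/\sqrt S\}.$$

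Since $\varphi$ is concave, the minimum of $\sum_i\varphi(u_i)$ on $\{u\in[0,1]^d:\sum_iu_i=S\}$ occurs at a vertex. A vertex has $k$ coordinates equal to $1$, one equal to $1/4$, and the others zero. As $\mu\sqrt S\le\sqrt\mu\le1/2$, we have $\varphi(1)=\mu$ and $\varphi(1/4)=\mu/2$. Thus $\rho(x)\ge\mu(k+\frac12)=1$. ∎

## IV. Dictionaries of Bounded Size

We now account for the number of atoms. In this section $\mathbb F=\mathbb R$, and $c,C$ denote positive absolute constants whose values may change.

### A. Atoms with Small Coordinates

As in Theorem 3, we combine coordinate vectors with atoms whose coordinates are at most $\mu$. The next lemma does this with a limited number of atoms.

*Lemma 2 (A small family of flat vectors):* Let $1\le m\le n$, $0\le\mu\le1$ and $h=\ln(en/m)$. There is a set $V\subset\mathbb R^m$ of at most $n$ vectors, each with $\|v\|\le1$ and $\|v\|_\infty\le\mu$, such that every unit vector $x$ satisfies

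$$\max_{v\in V\cup\{e_1,\dots,e_m\}}|\langle x,v\rangle|^2\ge c\Big(\frac1m+\min\Big\{\mu,\ \mu^2h,\ \frac hm\Big\}\Big).\tag{9}$$

*Proof:* The basis vectors alone give the lower bound $1/m$, which settles the case $\mu=0$. For $\mu>0$, put

$$\sigma=\tfrac14\min\{\mu,m^{-1/2}\},\qquad\eta=\min\Big\{\frac{\mu}{4\sigma^2},\ \frac12\ln\frac{n}{C_0m}\Big\},$$

where the absolute constant $C_0\ge1$ is fixed below. If $\eta<36$, then either $\mu<9/m$ or $h\le C$. In both cases $V=\emptyset$ works.

Suppose that $\eta\ge36$, and put $\tau=\sqrt\eta$ and $b=\sigma\tau$. Then

$$c\min\{\mu,\mu^2h,h/m\}\le b^2\le\mu/4 .$$

It suffices to obtain a correlation of at least $b/2$ for every unit vector $x$ with $\|x\|_\infty\le b$. Fix such an $x$.

Let $T$ clip each coordinate to $[-\mu,\mu]$, let $Z$ be a standard Gaussian vector, and put $Y=T(\sigma Z+bx)$. The function $\psi(u)=\mathbb E\,T(\sigma Z_1+u)$ is odd. For $|u|\le\mu/4$,

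$$\psi'(u)=\Pr(|\sigma Z_1+u|<\mu)\ge\Pr(|Z_1|<3)\ge8/9 .$$

Since $|bx_i|\le\mu/4$, we get $\mathbb E\langle x,Y\rangle=\sum_ix_i\psi(bx_i)\ge8b/9$. The coordinates of $Y$ are independent with variances at most $\sigma^2$. Chebyshev's inequality therefore gives
$$\Pr(\langle x,Y\rangle<b/2)\le9/\tau^2\le1/4.$$
Moreover, $\|Y\|\le\sigma\|Z\|+b\le1$ unless $\|Z\|>2\sqrt m$, which has probability at most $1/4$.

Consequently, the set
$$A=\{z:\ \|T(\sigma z)\|\le1,\ \langle x,T(\sigma z)\rangle\ge b/2\}$$
satisfies $\Pr(Z+\tau x\in A)\ge1/2$. A change of measure and the Cauchy–Schwarz inequality give

$$\tfrac12\le\mathbb E\big[\mathbf 1_A(Z)\,e^{\tau\langle Z,x\rangle-\tau^2/2}\big]\le\Pr(Z\in A)^{1/2}e^{\tau^2/2}.$$

Consider the law of $T(\sigma Z)$ conditioned on having norm at most one. It does not depend on $x$, and it gives the half-space $\{v:\langle x,v\rangle\ge b/2\}$ measure at least $e^{-\eta}/4$. By Property 2, one set $V$ of admissible vectors meets all these half-spaces and has at most $C_0me^{2\eta}$ elements, for an absolute constant $C_0$. This number is at most $n$ by the choice of $\eta$. ∎

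### B. The Optimal Order

*Theorem 4 (The redundancy at a given size):* Let $\mathbb F=\mathbb R$, $2\le L\le d\le N$ and $0\le\mu<1$. With $\Theta$ as in (2),

$$c\,\Theta\le B_N(L,\mu,d)^2\le C\,\Theta .$$

*Proof:* Write $h_d=\ln(eN/d)$ and $h_L=\ln(eN/L)$, and note that $h_d/d\le h_L/L$.

*Upper bound.* Apply Property 1 to the atoms, with $t_k^2=2\ln(8N/d)$. It gives the classical bound $\beta^2\le Ch_d/d$. Theorem 1 gives $\beta^2\le1/L+2\mu$. It remains to prove

$$\beta^2\le C(1/L+\mu^2h_L).\tag{10}$$

If $L\mu^2>1/8$, this follows from $h_d/d\le h_L/L\le8\mu^2h_L$.

Otherwise, pick $g_i\in\mathcal D_i$ and let $G$ be their Gram matrix. Since $\|G-I\|_F^2\le L^2\mu^2\le L/8$, at most $L/2$ eigenvalues of $G$ lie below $1/2$. The other eigenvectors span a space $E\subset\mathbb R^L$ of dimension $m\ge L/2$. Consider two families of linear functionals on $E$, all of norm at most one:

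- the coordinates $a\mapsto a_i$, with the bound $t=\sqrt{2\ln32}$;
- for each $j$ and each $g\in\mathcal D_j$, the map $a\mapsto(\mu\sqrt L)^{-1}\sum_{i\ne j}a_i\langle g_i,g\rangle$, with the bound $t'=\sqrt{2\ln(32N/L)}$.

The second family is omitted when $\mu=0$. The sum in Property 1 is at most $L/16\le m/8$. Hence some $a\in E$ with $\|a\|^2>m/4$ obeys all the bounds. The signal $x=\sum_ia_ig_i$ satisfies

$$\|x\|^2\ge\|a\|^2/2\ge L/16,\qquad\rho(x)\le t+\mu\sqrt L\,t' .$$

Thus $\beta\le4t/\sqrt L+4\mu t'$, which proves (10).

*Lower bound.* If $N<4d$, any partition of the standard basis gives $\beta^2=1/d\ge c\Theta$. Otherwise let $n=\lfloor N/4\rfloor\ge d$, and write $\mathbb R^d=\mathbb R^{L-1}\oplus\mathbb R^{d-L+1}$. Apply Lemma 2 in the first summand with parameter $\mu$ to obtain $V$. Apply it in the second with parameter $1$ to obtain $W$. Set $\mathcal D_i=\{e_i\}$ for $i<L$, and

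$$\mathcal D_L=\{e_L,\dots,e_d\}\cup\Big\{\frac w{\|w\|}:w\in W\setminus\{0\}\Big\}\cup\Big\{v\pm\sqrt{1-\|v\|^2}\,e_d:v\in V\Big\}.$$

This partition is $\mu$-incoherent and has at most $d+3n\le N$ atoms.

Let $x=(x',x'')$. Each $v\in V$ is the average of two atoms, so $\rho(x)\ge|\langle x',v\rangle|$. Likewise $\rho(x)\ge|\langle x'',w\rangle|$ for $w\in W$. Since $N\le8n$, we have $\ln(en/m)\ge c\ln(eN/m)$ for $m\le n$. Inequality (9) now yields

$$\rho(x)^2\ge c\Big(\frac1L+\min\Big\{\mu,\mu^2h_L,\frac{h_L}L\Big\}\Big)\|x'\|^2,\qquad\rho(x)^2\ge c\min\Big\{1,\frac{h_d}d\Big\}\|x''\|^2 .$$

Both coefficients are at least $c\Theta$. Adding the two inequalities completes the proof. ∎

The first term of (2) is the usual cost of the dimension, and the second is the cost of the partition. If $L\le d/h_d$, requiring an incoherent partition costs at most a constant factor. On the other hand, reaching $\beta^2\ge\varepsilon\mu$ when $\varepsilon\mu L$ is large requires $\ln(eN/L)\ge c\varepsilon/\mu$. In that regime, real dictionaries that approach Theorem 2 must have a size exponential in $1/\mu$.

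## V. Application to MTP and Comparison with MP

### A. Number of Atoms per Iteration

An MTP iteration selects at most $L$ atoms. Theorems 1 and 2 say how large $L$ can be. Fix $\mu$ and a target $\beta_0$ with $\mu+\mu^2<\beta_0^2\le(1+\mu)/2$. Over all dimensions, the largest number of parts in a $\mu$-incoherent partition of a dictionary with $\beta\ge\beta_0$ is exactly

$$\Big\lfloor\frac{1-\mu}{\beta_0^2-\mu}\Big\rfloor .$$

For $\beta_0^2\le\mu$, it is unbounded.

The analysis in [2] assumes that a batch of the desired size is selected. Under the hypotheses of Theorem 1, a full batch does occur for some signal.

*Corollary 1:* Consider a $\mu$-incoherent partition with $\beta^2>\mu+\mu^2$ or $\nu\le1/2$. There is a signal $f\ne0$ on which MTP, with any threshold and any tie-breaking, selects $L$ atoms and has zero residual after one iteration. The MP residuals of the same signal satisfy

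$$\|R^nf\|^2\ge\Big(1-\frac{4n(1+\nu)}L\Big)\|f\|^2 .$$

*Proof:* Take $f$ from Theorem 1, which gives the statement about MTP. Let $a=f-R^nf$, and let $r_1,\dots,r_n$ be the moduli of the MP coefficients. The removed energy is $\Delta=\|f\|^2-\|R^nf\|^2=\sum_kr_k^2$. Since $\rho(f)=1$,

$$\Delta=2\operatorname{Re}\langle f,a\rangle-\|a\|^2\le2\sum_kr_k\le2\sqrt{n\Delta}.$$

Hence $\Delta\le4n$, and (5) gives the result. ∎

For $\nu\le1/2$, MP thus needs at least $L/12$ iterations to remove half the energy of this signal.

### B. Comparison of the Decay Factors

Section IV of [2] compares the following bounds on the relative squared error after $M$ atoms, for one MTP iteration and for MP respectively:

$$h_1=1-\frac{\beta^2(1+(M-1)\gamma^2)}{1+(M-1)\mu},\qquad h_{mp}=(1-\beta^2)^M .$$

It takes $\gamma\in[0.4,0.7]$ and reports values of $M$ at which $h_1$ catches up with $h_{mp}$.

*Corollary 2:* Consider a $\mu$-incoherent partition into $L$ parts. If $2\le M\le L$, $M\mu^2\le1-\mu$ and $\gamma\le1/\sqrt2$, then $h_1\ge h_{mp}$.

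*Proof:* Merge parts until $M$ remain. By (1), the number $\lambda=M\beta^2/(1+(M-1)\mu)$ lies in $[0,1]$. We use $\beta^2\ge\lambda/M$, convexity in $\lambda$, and $(1-1/M)^{M-1}\le1/2\le1-\gamma^2$:

$$h_{mp}\le\Big(1-\frac\lambda M\Big)^M\le1-\lambda+\lambda\Big(1-\frac1M\Big)^M\le1-\lambda+\lambda\Big(1-\frac1M\Big)(1-\gamma^2)=h_1.\qquad∎$$

An orthonormal basis of $\mathbb R^2$ shows that $1/\sqrt2$ cannot be increased.

For example, [2] reports a crossing at $\beta=0.5$, $\mu=0.01$ and $M=15$, while a $0.01$-incoherent partition into $15$ parts forces $\beta<0.28$. There is no contradiction, because $\mu$ in that comparison is the coherence of the selected atoms only. The corollary shows that so small a coherence cannot be guaranteed by the partition. It must come from the signal or from an additional test on the selected atoms, such as the one in the image coder of [2].

## VI. Conclusions

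An incoherent partition limits the redundancy of a dictionary, however many atoms it has. For $L\le d$ and $L\mu^2\le1-\mu$, the limit is exactly $\beta^2=\mu+(1-\mu)/L$. For real dictionaries of bounded size with $L\le d\le N$, its order is given by (2).

Two questions remain open. The first is the exact optimum when $L\mu^2>1-\mu$. For the coherences of Theorem 3 and $L\le d$, we have placed the optimal $\beta^2$ between $\mu+\mu^2/4$ and $\mu+\mu^2$. The second is whether (2) remains attainable when all sub-dictionaries must have the same size, since our construction uses one large part.
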